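\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Linear Convergence of Nested Decentralized Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the NEAR-DGD method for minimizing a sum of strongly convex functions over a network. Berahas, Bollapragada and Wei showed that it converges R-linearly to the exact solution when the number of consensus steps per iteration grows and the number of gradient steps falls to one. We give a short proof of this theorem, with the same assumptions and steplengths and with constants at least as good. The proof uses a ball that the iterates cannot leave and one scalar recursion for the largest error among the agents. The iterations with several gradient steps need no error analysis. A separate short argument recovers the bound of the same authors for fixed numbers of steps.
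\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Consensus, Local Gradient Steps, Linear Convergence.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

This paper concerns $n$ agents that cooperate over a connected network to solve
\begin{align}\label{eq:prob}
\min_{x\in\mathbb{R}^p}\ \sum_{i=1}^n f_i(x),
\end{align}
where agent $i$ alone has access to the smooth, $\mu_i$-strongly convex function $f_i$. Giving each agent a copy $x_i$ of the variable, and stacking the copies into $\bx\in\mathbb{R}^{np}$, turns \eqref{eq:prob} into
\begin{align*}
\min_{\bx\in\mathbb{R}^{np}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad(\bW\otimes I_p)\bx=\bx.
\end{align*}
The \emph{consensus matrix} $\bW$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple, and $\beta\in(0,1)$ denotes the largest modulus of its other eigenvalues.

The NEAR-DGD method \cite{BBKW} alternates between gradient steps and consensus steps. Berahas, Bollapragada and Wei \cite{BBW} allowed several steps of both kinds in each iteration. Their main theorem \cite[Theorem III.8]{BBW} gives R-linear convergence to the solution $x^\star$ of \eqref{eq:prob}, with explicit constants. Our aim is a simpler proof of it. The relevant earlier work falls into four groups:
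\begin{enumerate}
\item \textbf{inexact gradient analyses} \cite{CO,YLY,BBKW,BBW}: the network average is treated as a perturbed centralized iterate. To handle several gradient steps, \cite{BBW} introduces an auxiliary centralized trajectory, bounds the dissimilarity of the local gradients along it, and bounds the drift of each agent from it by induction;
\item \textbf{coupled recursions} \cite{CKY,RML}: the error of the average and the disagreement are shown to satisfy a time-varying $2\times2$ system of inequalities. These works need less convexity, but treat one gradient step per iteration;
\item \textbf{fixed-point analyses} \cite{MKGCR,LM}: gradient steps are viewed as contractions, with exact averaging in \cite{MKGCR} and over a network in \cite{LM}. These arguments are short, but the Euclidean contraction factor of the stacked gradient step is governed by $\min_i\mu_i$. The rate in \cite{BBW} is governed by the mean $\bar\mu$ of the $\mu_i$, which can be much larger;
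\item \textbf{invariant balls and maximum norms}: balls centered at the origin are used in \cite{HR} to prove stability of decentralized gradient descent. Measuring the error by its maximum over the agents is classical for distributed fixed-point iterations \cite{BT,FM}.
\end{enumerate}

We take our tools from the last two groups and add two observations. First, the largest error $E_k=\max_i\|x_{i,k}-x^\star\|$ obeys a closed recursion in which $\bar\mu$ appears directly: one gradient step of steplength $\alpha$, followed by $k$ consensus steps, gives
\begin{align*}
E_{k+1}\le(1-\alpha\bar\mu)E_k+\beta^kD,
\end{align*}
where $D$ bounds the iterates. Second, as long as several gradient steps are being taken, the bound to be proved exceeds $2D$. Those iterations therefore belong to the base case of an induction, and all the estimates developed for them in \cite{BBW} can be omitted.

Section \ref{sec:method} recalls the method, and Section \ref{sec:conv} contains the proofs. Section \ref{sec:ex} discusses two quadratic examples, and Section \ref{sec:final} concludes.

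\section{The NEAR-DGD Method}
\label{sec:method}

For a steplength $\alpha>0$, let $\cT_i[x]=x-\alpha\nabla f_i(x)$. The method is built from two maps on $\mathbb{R}^{np}$:
\begin{itemize}
\item the consensus step $\bx\mapsto\bZ\bx$, where $\bZ=\bW\otimes I_p$;
\item the gradient step $\cT[\bx]=(\cT_1[x_1];\dots;\cT_n[x_n])$.
\end{itemize}
Given integers $t_g(k)\ge1$ and $t_c(k)\ge0$, iteration $k=0,1,\dots$ computes
\begin{align}\label{eq:method}
\by_k=\cT^{t_g(k)}[\bx_k],\qquad \bx_{k+1}=\bZ^{t_c(k)}\by_k.
\end{align}
The blocks of $\bx_k$ and $\by_k$ are $x_{i,k}$ and $y_{i,k}$, and their averages over $i$ are $\bar x_k$ and $\bar y_k$. As in \cite{BBW}, all agents start from one arbitrary point, $x_{i,0}=s_0$.

Vector norms are Euclidean and matrix norms are spectral. Let $\bJ=\frac1n(1_n1_n^T)\otimes I_p$ be the orthogonal projection that replaces each block by the average of the blocks. The assumptions on $\bW$ give
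\begin{align}\label{eq:Z}
\|\bZ\|\le1,\quad \bJ\bZ=\bJ,\quad \|\bZ^t-\bJ\|\le\beta^t\quad(t\ge0).
\end{align}

\section{Convergence Analysis}
\label{sec:conv}

We prove two lemmas and deduce the main theorem from them. We then turn to fixed numbers of steps. The assumptions are those of \cite{BBW}.

\begin{assum}\label{as:L}
For every $i$, the gradient $\nabla f_i$ is Lipschitz with constant $L_i$. We write $L=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$.
\end{assum}

\begin{assum}\label{as:mu}
For every $i$, the function $f_i$ is strongly convex with constant $\mu_i>0$. We write $\bar\mu=\frac1n\sum_i\mu_i$.
\end{assum}

The steplength condition of \cite{BBW} is $\alpha\le\min\{1/L,\,2/(\bar\mu+\bar L)\}$. Since $\bar\mu\le\bar L\le L$, it is equivalent to $\alpha\le1/L$.

Let $\bu^\star$ stack the minimizers of $f_1,\dots,f_n$, and let $\bx^\star$ stack $n$ copies of $x^\star$. The optimality conditions read
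\begin{align}\label{eq:fix}
\cT[\bu^\star]=\bu^\star,\qquad \bJ\cT[\bx^\star]=\bx^\star.
\end{align}
We keep the following constants from \cite{BBW}:
\begin{gather*}
\nu=2\alpha\min_i\frac{\mu_iL_i}{\mu_i+L_i},\qquad
c_2=\frac{2\bar\mu\bar L}{\bar\mu+\bar L},\\
\eta=1+\alpha L,\qquad
D=\|\by_0-\bu^\star\|+\frac{\nu+4}{\nu}\|\bu^\star\|.
\end{gather*}
The constant $c_3=\alpha DL/(\eta-1)$ of that paper equals $D$. We also abbreviate
\begin{align*}
a=\alpha L,\qquad b=\alpha c_2/2,\qquad q=1-\alpha\bar\mu.
\end{align*}
Since $c_2\le\bar L\le L$, we have $0<2b\le a\le1$.

The only external result we use is the textbook fact that a gradient step is a contraction (see \cite{RB} or \cite[Eq.~(28)]{LM}): for $0<\alpha\le1/L$ and all $x,y\in\mathbb{R}^p$,\footnote{Indeed, $\cT_i$ is the gradient of $\phi=\frac12\|\cdot\|^2-\alpha f_i$, and $0\le\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)\le\frac{\ell}{2}\|y-x\|^2$ with $\ell=1-\alpha\mu_i$. This two-sided bound implies that $\nabla\phi$ is $\ell$-Lipschitz \cite[Theorem 2.1.5]{Nes}.}
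\begin{align}\label{eq:contr}
\|\cT_i[x]-\cT_i[y]\|\le(1-\alpha\mu_i)\|x-y\|.
\end{align}

\begin{lem}\label{lem:ball}
\textbf{(Invariant ball)} Under Assumptions \ref{as:L} and \ref{as:mu}, with $\alpha\le1/L$ and any numbers of steps, the ball $\{\bx:\|\bx\|\le D\}$ contains $\bx^\star$, and it contains $\by_k$ and $\bx_{k+1}$ for all $k\ge0$.
\end{lem}

\begin{proof}
We have $\nu/2\le\alpha\mu_i$ for all $i$, and $2\|\bu^\star\|\le\nu D/2$. By \eqref{eq:fix} and \eqref{eq:contr}, every $\bx$ therefore satisfies
\begin{align}
\|\cT[\bx]\|&\le\left(1-\tfrac\nu2\right)\|\bx-\bu^\star\|+\|\bu^\star\|\nonumber\\
&\le\left(1-\tfrac\nu2\right)\|\bx\|+\tfrac\nu2D.\label{eq:ball}
\end{align}
Thus $\cT$ maps the ball into itself, and so does $\bZ$. The ball contains $\by_0$, hence all later iterates. Finally, $\|\bx^\star\|\le\|\cT[\bx^\star]\|$ by \eqref{eq:fix}, so \eqref{eq:ball} gives $\|\bx^\star\|\le D$.
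\end{proof}

The comparison with $\bu^\star$ and the radius $D$ come from \cite{BBKW,BBW}. Stating the bound as an invariance removes the need to unroll a recursion, and covers all schedules at once. We next consider the largest error,
\begin{align*}
E_k=\max_{1\le i\le n}\|x_{i,k}-x^\star\|.
\end{align*}

\begin{lem}\label{lem:rec}
\textbf{(Recursion for the largest error)} Under Assumptions \ref{as:L} and \ref{as:mu}, with $\alpha\le1/L$, every iteration with $t_g(k)=1$ satisfies
\begin{align*}
E_{k+1}\le qE_k+\beta^{t_c(k)}D.
\end{align*}
\end{lem}

\begin{proof}
By \eqref{eq:fix}, $x^\star=\frac1n\sum_i\cT_i[x^\star]$. The nonnegative factors $1-\alpha\mu_i$ in \eqref{eq:contr} have mean $q$. Hence, for any $z_1,\dots,z_n\in\mathbb{R}^p$,
\begin{align}\label{eq:avg}
\Big\|\frac1n\sum_{i=1}^n\cT_i[z_i]-x^\star\Big\|\le q\max_i\|z_i-x^\star\|.
\end{align}
In particular, $\|\bar y_k-x^\star\|\le qE_k$. Moreover, $x_{i,k+1}-\bar y_k$ is a block of $(\bZ^{t_c(k)}-\bJ)\by_k$, so its norm is at most $\beta^{t_c(k)}D$ by \eqref{eq:Z} and Lemma \ref{lem:ball}. Adding the two bounds proves the lemma.
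\end{proof}

We can now prove the main theorem. Its statement in \cite{BBW} involves some further nonnegative constants, which we record only so that the results can be compared:
\begin{gather*}
\widehat D=\|x^\star\|+\frac{D}{\sqrt n},\qquad
c_5=2\widehat D+\frac1L\sum_{i=1}^n\|\nabla f_i(x^\star)\|,\\
T_k=\eta^{t_g(k)}-1-t_g(k)(\eta-1),\qquad \hat c_5=c_5T_0,
\end{gather*}
and $\tau=\max_{0\le i<t_g(0)}T_{i+1}/T_i$, where we read $0/0$ as $0$.

\begin{thm}\label{thm:main}
\textbf{(R-linear convergence)} Under Assumptions \ref{as:L} and \ref{as:mu}, with $\alpha\le1/L$, run \eqref{eq:method} with $t_c(k)=k$ and $t_g(k)=\max\{t_g(0)-k,1\}$. Put
\begin{align*}
\hat c_3=D(\eta^{t_g(0)}-1),\qquad r=\max\left\{\beta,1-\frac{\alpha c_2}{2}\right\}.
\end{align*}
Then
\begin{align}\label{eq:main}
E_k\le\frac{4\hat c_3}{(\alpha c_2)^2}\,r^k\qquad\text{for all }k\ge1.
\end{align}
In particular, the conclusion of \cite[Theorem III.8]{BBW} holds: $\|\bar x_k-x^\star\|\le C\rho^k$ for all $k\ge0$, where
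\begin{gather*}
C=\max\left\{\|\bar x_0-x^\star\|,\frac{8(\hat c_3+\hat c_5)}{(\alpha c_2)^2}\right\},\\
\rho=\max\left\{\beta,\tau,1-\frac{\alpha c_2}{2}\right\}.
\end{gather*}
\end{thm}

\begin{proof}
Let $m=t_g(0)-1$ and $K=aD/b^2$. From $2b\le a\le1$ we get $K\ge4D$ and $r\ge1-a/2\ge1/\eta\ge1/2$. Also
\begin{align*}
r-q\ge\alpha\bar\mu-b=\frac{\alpha\bar\mu^2}{\bar\mu+\bar L}
\ge\frac{\alpha\bar\mu^2\bar L^2}{(\bar\mu+\bar L)^2L}=\frac{b^2}{a},
\end{align*}
so that $qK+D\le rK$.

We claim that $E_k\le Kr^{k-m}$ for all $k\ge1$. For $1\le k\le m+1$, Lemma \ref{lem:ball} gives
\begin{align*}
E_k\le2D\le Kr\le Kr^{k-m}.
\end{align*}
If the claim holds for some $k\ge m+1$, then $t_g(k)=1$ and $\beta^k\le r^{k-m}$, so Lemma \ref{lem:rec} gives
\begin{align*}
E_{k+1}\le(qK+D)\,r^{k-m}\le Kr^{k+1-m}.
\end{align*}
This proves the claim. Since $ar^{-m}\le(\eta-1)\eta^m\le\eta^{m+1}-1$, we have $Kr^{-m}\le\hat c_3/b^2$, which yields \eqref{eq:main}.

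The last assertion follows for $k\ge1$ from $\|\bar x_k-x^\star\|\le E_k$ and $r\le\rho$, and for $k=0$ from the definition of $C$.
\end{proof}

The proof of the main theorem is now complete, and Table \ref{tab} compares it with the original. It shows that $\tau$ and $\hat c_5$ can be dropped, that the factor $8$ can be halved, and that the bound holds for every agent. Together with $\|y_{i,k}-x^\star\|\le2D$ from Lemma \ref{lem:ball}, it thus also contains the local estimates of \cite[Corollary III.9]{BBW}. The schedule was used only through the conditions $t_g(k)=1$ and $t_c(k)\ge k$ for $k\ge t_g(0)$.

\begin{table}[t]
\centering
\footnotesize
\caption{Ingredients of the Two Proofs of R-Linear Convergence.}
\label{tab}
\begin{tabular}{p{0.58\columnwidth}p{0.30\columnwidth}}
\toprule
\textbf{Proof in \cite{BBW} (its numbering)} & \textbf{This paper}\\
\midrule
Unrolled bound on the iterates (Lemma III.3) & inequality \eqref{eq:ball}\\
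Auxiliary centralized trajectory (Lemma III.3) & not needed\\
Gradient dissimilarity (Lemma III.4) & not needed\\
Spectral consensus bound (Lemma III.5) & kept\\
Induction on the inner steps (Lemma III.5) & not needed\\
Accumulated gradient error (Lemma III.5) & not needed\\
Inexact gradient recursion (Theorem III.6) & inequality \eqref{eq:avg}\\
Geometric decay of $T_k$ (Theorem III.8) & not needed\\
Induction on $k$ (Theorem III.8) & kept\\
\bottomrule
\end{tabular}
\end{table}

The other theorem of \cite{BBW} concerns fixed numbers of steps. It is no longer needed for the main theorem, but we prove it for completeness. Here we do follow the network average, one gradient step at a time as in \cite{YLY}. We bound the growth of the disagreement by the distance traveled, as is usual for local gradient methods \cite{Stich}. No auxiliary trajectory or dissimilarity bound is required.

\begin{thm}\label{thm:fixed}
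\textbf{(Convergence to a neighborhood)} Under Assumptions \ref{as:L} and \ref{as:mu}, with $\alpha\le1/L$, run \eqref{eq:method} with $t_c(k)=t_c$ and $t_g(k)=t$ for all $k$. Put $\lambda=(1-\alpha c_2)^{t/2}$ and $\theta=\binom t2a^2$. Then, for all $k\ge0$,
\begin{gather*}
\|\bar x_k-x^\star\|\le\lambda^k\|\bar x_0-x^\star\|+N,\\
N=\frac{ta\beta^{t_c}D/\sqrt n+2\theta\widehat D}{1-\lambda}.
\end{gather*}
Moreover, $N$ is at most the radius in \cite[Theorem III.6]{BBW}:
\begin{align}\label{eq:radius}
N\le\frac{D\beta^{t_c}(\eta^t-1)+c_5\big(\eta^t-1-t(\eta-1)\big)}{1-\lambda}.
\end{align}
\end{thm}

\begin{proof}
Inequality \eqref{eq:radius} follows from $\eta^t\ge1+ta+\theta$ and $c_5\ge2\widehat D$. We also have $q^t\le\lambda$, because $\alpha\le2/(\bar\mu+\bar L)$ gives $1-q^2=\alpha\bar\mu(2-\alpha\bar\mu)\ge\alpha c_2$.

Let $\bz$ have block average $\bar z$, and let $\bar z^+$ be the block average of $\cT[\bz]$. Then
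\begin{align*}
\bar z^+=\frac1n\sum_i\cT_i[\bar z]+\frac\alpha n\sum_i\big(\nabla f_i(\bar z)-\nabla f_i(z_i)\big).
\end{align*}
By \eqref{eq:avg} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:one}
\|\bar z^+-x^\star\|\le q\|\bar z-x^\star\|+a\|(I-\bJ)\bz\|/\sqrt n.
\end{align}
A gradient step from $\bz$ has length at most $a\|\bz-\bu^\star\|$ and does not increase the distance to $\bu^\star$. Hence
\begin{align*}
\|(I-\bJ)\cT^j[\bx_k]\|\le\|(I-\bJ)\bx_k\|+ja\|\bx_k-\bu^\star\|.
\end{align*}
Write $e_k=\|\bar x_k-x^\star\|$, and apply \eqref{eq:one} to $\bz=\cT^j[\bx_k]$ for $j=0,\dots,t-1$. Since $\bar x_{k+1}=\bar y_k$, we obtain
\begin{align}\label{eq:outer}
e_{k+1}\le\lambda e_k+\frac{ta\|(I-\bJ)\bx_k\|+\theta\|\bx_k-\bu^\star\|}{\sqrt n}.
\end{align}

For $k\ge1$, Lemma \ref{lem:ball}, \eqref{eq:Z} and $\|\bu^\star\|\le D$ give $\|(I-\bJ)\bx_k\|\le\beta^{t_c}D$ and $\|\bx_k-\bu^\star\|\le2D\le2\sqrt n\widehat D$. Thus $e_{k+1}-N\le\lambda(e_k-N)$ for $k\ge1$, and it remains to show that $w=e_1-\lambda e_0$ is at most $N$.

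The point $\bx_0$ may lie outside the invariant ball. However, $(I-\bJ)\bx_0=0$ and $\|\bx_0-\bu^\star\|\le\sqrt n(e_0+\widehat D)$, while $e_1\le\widehat D$ by Lemma \ref{lem:ball}. With \eqref{eq:outer}, these facts give
\begin{align*}
w\le\theta(e_0+\widehat D)\qquad\text{and}\qquad w\le\widehat D-\lambda e_0.
\end{align*}
If $t=1$, then $\theta=0$ and $w\le0$. If $t\ge2$, add $\lambda$ times the first inequality to $\theta$ times the second to get
\begin{align*}
(\lambda+\theta)w\le(1+\lambda)\theta\widehat D\le\theta\widehat D/(1-\lambda).
\end{align*}
Put $s=ta/2$. Then $\theta\ge s^2$, and $\lambda\ge(1-a)^{t/2}\ge1-s$ by Bernoulli's inequality. So $\lambda+\theta\ge1-s+s^2>1/2$, and $w\le2\theta\widehat D/(1-\lambda)\le N$.
\end{proof}

Theorem \ref{thm:fixed} has the same rate as \cite[Theorem III.6]{BBW}, where $\lambda$ is written $c_1^{t_g}$. Its radius grows quadratically in the number of gradient steps, whereas the right-hand side of \eqref{eq:radius} grows exponentially.

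\section{Quadratic Examples}
\label{sec:ex}

Two examples explain the choices made above; the proofs do not depend on them. In both, $n=2$, $p=1$, $\alpha=L=1$, and $\mu_i=L_i=f_i''$.

The first concerns the choice of norm. Let $f_1(x)=x^2/2$ and $f_2(x)=\epsilon x^2/2$ with $0<\epsilon<1$. The Euclidean Lipschitz constants of $\cT$ and $\bZ$ are $1-\epsilon$ and $1$, while $r\le\max\{\beta,3/4\}$. For small $\epsilon$, multiplying these two constants therefore cannot give the rate of Theorem \ref{thm:main}. The factor in Lemma \ref{lem:rec} is $q<1/2$. In this example we also have $D=(1-\epsilon)^{t_g(0)}|s_0|<\|\bx_0\|$ whenever $s_0\ne0$, which is why our proofs do not assume $\|\bx_0\|\le D$.

The second shows that little is lost by ignoring the iterations with several gradient steps. Let $f_1(x)=(x-1)^2/2$, $f_2(x)=(x+2)^2/4$ and $s_0=0$. Then $x^\star=0$, $\cT_1[x]=1$ and $\cT_2[x]=x/2-1$, so all local iterates stay in $[-2,1]$. Use the schedule of Theorem \ref{thm:main} with $m=t_g(0)-1\ge1$. Iteration $m-1$ takes two gradient steps, and so
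\begin{align*}
\bar x_m=\frac12\left(1+\frac{x_{2,m-1}}{4}-\frac32\right)\le-\frac18.
\end{align*}
Any bound $|\bar x_k-x^\star|\le C'r^k$ thus requires $C'\ge r^{-m}/8$. Our induction gives $C'=Kr^{-m}$, with $K$ bounded independently of $m$. Its dependence on $t_g(0)$ is therefore of the right order.

\section{Final Remarks \& Future Work}
\label{sec:final}

We have derived the R-linear convergence theorem of \cite{BBW}, with its constants, from an invariant ball and one recursion for the largest error among the agents. The objective functions enter this proof only through the fixed-point relations \eqref{eq:fix} and the contraction property \eqref{eq:contr}. Like the original proof, ours needs every $f_i$ to be strongly convex, although only Lemma \ref{lem:ball} uses $\min_i\mu_i>0$. It would be interesting to find an equally short argument when only the sum is strongly convex, a setting treated by coupled recursions in \cite{CKY,RML}.

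\end{document}
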